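# Limits on Stepsize Disagreement in a Damped Distributed Newton Method for Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** The distributed Newton method of Jadbabaie, Ozdaglar and Zargham for minimum cost flow obtains its stepsize from a truncated consensus computation. Their analysis allows this computation to be inaccurate, but gives every node the same result. We determine how far this agreement can be relaxed when the Newton directions are exact and the steps are sufficiently damped. Let the second derivative of each edge cost be positive, Lipschitz, and vary by a factor of at most $\kappa$. Let the stepsizes within an iteration differ by a factor of at most $\rho$. If $(\sqrt\kappa-1)(\sqrt\rho-1)<2$, the method converges on every network. If this product exceeds an absolute constant, there is a network problem on which worst-case, time-varying disagreement prevents convergence, however small the steps are. On a fixed bidirectional network with common curvature bounds, we also find, within a factor of six, the largest value of $(\kappa-1)/(\kappa+1)$ for which no agreement is needed. Its worst order over $n$-node graphs is $1/\log n$, and fast-mixing graphs attain it.

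## I. INTRODUCTION

Newton-type methods suit network optimization because their search directions can be computed by local exchanges. Far from the optimum the step must be damped, and the amount of damping depends on the whole network. Jadbabaie, Ozdaglar and Zargham [1] choose it by estimating the norm of a residual through consensus, and they prove that their method withstands truncation of this computation. In their analysis, truncation produces one inexact number and hence one stepsize. In a network, it produces a different number at each node.

We ask how much of the convergence guarantee survives such disagreement. A two-node example shows that the backtracking rule of [1] can cycle when the nodes hold private estimates, however accurate these are. We then set the particular rule aside and study Newton's method with a separate stepsize on each edge.

Our first result is that convergence of sufficiently damped steps is governed by the product
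$$(\sqrt\kappa-1)(\sqrt\rho-1),$$
where $\kappa$ bounds the variation of each edge's curvature and $\rho$ bounds the ratio of simultaneous stepsizes. A value below 2 guarantees convergence. For every pair $(\kappa,\rho)$ whose product exceeds an absolute constant, we construct a counterexample. Thus, for large $\kappa$, agreement to relative precision $\Theta(\kappa^{-1/2})$ is necessary and sufficient in the worst case. The constructions use an exact simulation of arbitrary integer linear constraints by flow conservation constraints.

Our second result concerns a fixed bidirectional network and stepsizes that need not agree at all. The admissible nonlinearity is then determined, within a factor of six, by the entrywise absolute value of the transfer current matrix. Fast mixing, which speeds up the computation of the direction in [1], gives no protection here. In both results the lower bounds use specially designed smooth costs and adversarial disagreement.

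Later distributed Newton methods retain a common stepsize [2], [3]. In particular, the local line search of [2] ends with a network-wide minimum. Unequal stepsizes have been analyzed for other algorithms. Nedić, Olshevsky, Shi and Uribe [4] prove convergence of gradient tracking when constant stepsizes agree to a precision inversely proportional to the condition number, and they leave tightness open. Niu and Wei [5] allow individual stepsizes in a flow method that uses a diagonal approximation of the dual Hessian. These are sufficient conditions. We know of no earlier matching bounds for the full Newton direction. Borrowed tools are credited where they are used.

Section II gives the model and the first theorem. Sections III and IV prove its two halves. Section V treats fixed networks, and Section VI lists what remains open.

*Basic Notation and Notions:* Superscripts index components of vectors. A prime denotes a transpose or the derivative of a scalar function, and a dot denotes a time derivative. Unless specified otherwise, $\|\cdot\|$ is the Euclidean norm for vectors, the spectral norm for matrices, and the supremum norm for functions. The matrix $|Y|$ has entries $|Y_{ij}|$.

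## II. THE NEWTON METHOD WITH LOCAL STEPSIZES

### A. Problem and Newton Step

Let $A$ be the node-edge incidence matrix of a connected directed graph, with one redundant row deleted. Parallel edges and loops are allowed. We consider
$$\text{minimize } f(x)=\sum_e\phi_e(x^e)\quad\text{subject to } Ax=b. \tag{1}$$

**Assumption 1:** Each $\phi_e''$ is Lipschitz, and $m_e\le\phi_e''\le\kappa m_e$ for some $m_e>0$.

We call $\kappa$ the *curvature ratio* and write $x^*$ for the optimum. Under Assumption 1, the Jacobian of the residual $r(x,\nu)=(\nabla f(x)+A'\nu,\,Ax-b)$ is Lipschitz and has a uniformly bounded inverse, as required in [1].

Put $g=\nabla f(x)$ and $H=\nabla^2f(x)$. The infeasible-start Newton step $v$, its *target* $z=x+v$, and the dual target $w$ solve $Az=b$ and $g+Hv+A'w=0$. They do not depend on $\nu$. When $b=0$, the target is characterized by
$$z\in\mathcal Z,\qquad p:=g+H(z-x)\in\mathcal Z^\perp, \tag{2}$$
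with $\mathcal Z=\ker A$. We also use (2) for minimization over a general subspace $\mathcal Z$. Translating $x$ and subtracting a linear function from $f$, we can arrange that $b=0$, $x^*=0$ and $\nabla f(0)=0$ without changing the steps. We call this the *centered form*.

### B. Backtracking with Private Estimates

With exact directions, the rule of [1] accepts the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
$$n_{\rm trial}\le(1-\sigma\alpha)\,n_{\rm current}+\gamma .$$
Here $\sigma\in(0,1/2)$, and the two numbers estimate residual norms to within $\gamma/2$.

**Example 1:** Take two nodes joined by two opposite edges, so that $A=(1,-1)$, and let $b=0$ and $\beta=1/2$. Let $\phi_e'=cg_e$. The functions $g_1,g_2$ are smooth and odd, their derivatives are positive and eventually constant, and
$$g_1(3)=6,\quad g_1'(3)=1,\quad g_2(1)=1,\quad g_2'(1)=\tfrac14,\quad g_2(3)=2 .$$
At $x=(3,1)$ and $\nu=0$, we have $v=(-6,-4)$ and $w=0$. The residual norms at $\alpha=0,1,\frac12$ are $\sqrt{4+37c^2}$, $\sqrt{40}\,c$ and $\sqrt{1+c^2}$. Choose $c>0$ with
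$$\sqrt{40}\,c=(1-\sigma)\sqrt{4+37c^2}+\gamma .$$
If node 1 has exact estimates, it accepts $\alpha=1$ for edge 1. If node 2 overestimates the first trial by $\gamma/2$, it rejects that trial and accepts $\alpha=1/2$ for edge 2. The next iterate is $(-3,-1)$, and by symmetry the method cycles with $\|r\|\ge2$.

As $\gamma\downarrow0$, the constant $c$ stays in a compact subset of $(0,\infty)$. Hence the smallness condition on $\gamma$ in [1] is eventually met. The results of [1] therefore depend on the estimate being shared.

### C. Tolerance and Failure

We study the iteration
$$x_{k+1}^e=x_k^e+\alpha_k^ev_k^e,\qquad \alpha_k\le\alpha_k^e\le\rho\,\alpha_k, \tag{3}$$
where $\alpha_k>0$ is the *nominal stepsize*.

A problem *tolerates* $\rho$ if every $x_0$ has a bound $\bar\alpha>0$ such that all runs of (3) with $\alpha_k\le\bar\alpha$ and $\sum_k\alpha_k=\infty$ converge to $x^*$.

A problem *fails at* $\rho$ if there are $x_0$, $\bar\alpha>0$ and a neighborhood of $x^*$ with the following property. Whatever nominal stepsizes in $(0,\bar\alpha]$ are presented, one at a time, the $\alpha_k^e$ can be chosen so that no iterate enters the neighborhood. Failure rules out tolerance, and it applies to adaptive nominal rules as well.

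**Theorem 1:** There is an absolute constant $C$ such that the following hold for all $\kappa,\rho\ge1$.

(a) If $(\sqrt\kappa-1)(\sqrt\rho-1)<2$, every problem (1) satisfying Assumption 1 tolerates $\rho$.

(b) If $(\sqrt\kappa-1)(\sqrt\rho-1)\ge C$, some problem (1) with $C^\infty$ costs satisfying Assumption 1 fails at $\rho$.

## III. CONVERGENCE UNDER SMALL DISAGREEMENT

The inequality in (a) is Strang's condition for the symmetrized product of two positive definite matrices to be positive definite [6]. That fact does not settle the constrained problem, because unequal steps destroy flow conservation. We instead assign a storage function to each edge, in the manner of passivity theory [7].

*Proof of Theorem 1(a):* Use the centered form. Let $h_e=\phi_e''$, and let $s_e(t)=\int_0^1h_e(ut)\,du$ be the secant slope, so that $g^e=s_e(x^e)x^e$. Both functions are Lipschitz with values in $[m_e,\kappa m_e]$. The hypothesis is equivalent to the existence of $\theta$ with
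$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2<\theta<\frac1\rho .$$
Define
$$\psi_e=\theta\big(\sqrt{s_e}+\sqrt{h_e}\big)^2,\qquad V(x)=\sum_e\int_0^{x^e}t\,\psi_e(t)\,dt .$$
The function $V$ lies between two positive multiples of $\|x\|^2$.

Consider one edge and drop its index. For $d\in[1,\rho]$, the choice of $\theta$ gives $(\sqrt s-\sqrt h)^2<d\psi<(\sqrt s+\sqrt h)^2$, that is, $|s+h-d\psi|<2\sqrt{sh}$. Hence
$$zp-d\psi xv=sx^2+(s+h-d\psi)xv+hv^2\ge\varepsilon(x^2+v^2),$$
where $\varepsilon>0$ is uniform by compactness. Sum over the edges and use $z'p=0$. For every diagonal $D$ with entries in $[1,\rho]$,
$$\nabla V(x)'Dv\le-\varepsilon(\|x\|^2+\|v\|^2).$$

Steps with $\alpha_k\le1$ from the set $\{V\le V(x_0)\}$ stay in a fixed ball, on which $\nabla V$ has a Lipschitz constant $\ell$. The Taylor remainder of such a step is at most $\ell\rho^2\alpha_k^2\|v_k\|^2/2$. For $\alpha_k\le\min\{1,2\varepsilon/(\ell\rho^2)\}$ we obtain
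$$V(x_{k+1})\le V(x_k)-\varepsilon\alpha_k\|x_k\|^2. \tag{4}$$
Thus $V(x_k)$ decays exponentially in $\sum_{j<k}\alpha_j$. ∎

## IV. THE LOWER BOUND

We first show that it suffices to construct examples over rational subspaces. We then treat $\kappa$ near 1 and $\rho$ near 1 separately.

### A. From Linear Constraints to Networks

**Proposition 1:** Let $W$ be an integer matrix. If minimizing $\sum_i\phi_i(x^i)$ over $\ker W$ fails at $\rho$, then so does a problem (1) with the same curvature ratio and smoothness.

*Proof:* We use the differentiation identity for box splines [8]. Let $a_1,\dots,a_m\in\mathbb Z^q$ be the columns of $W$. The operators $(T_iF)(y)=\int_0^1F(y-ta_i)\,dt$ commute, and
$$a_i'\nabla(T_iF)(y)=F(y)-F(y-a_i).$$
Fix a smooth, compactly supported $F\ge0$ with $F(0)>0$. Put $F_i=\big(\prod_{j\ne i}T_j\big)F$ and $\bar F=T_iF_i$. The function $\bar F$ does not depend on $i$.

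For each $i$ and each $y\in\mathbb Z^q$ with $F_i(y)>0$, create an edge $e$ from $y$ to $y+a_i$, with class $i(e)=i$ and weight $c_e=F_i(y)$. Keep the connected component of the origin. It is finite, and it contains every class because $F_i(0)>0$.

If $Wz=0$, then $(c_ez^{i(e)})_e$ is a circulation, since its net outflow at $y$ is
$$\sum_iz^i\big(F_i(y)-F_i(y-a_i)\big)=(Wz)'\nabla\bar F(y)=0 .$$
If $p=W'\lambda$, then $(p^{i(e)})_e$ is the vector of differences of the node potential $y\mapsto-\lambda'y$.

Set $b=0$ and give edge $e$ the cost $c_e\phi_{i(e)}(x/c_e)$. By (2), the Newton step at the flow $(c_ex^{i(e)})_e$ is $(c_ev^{i(e)})_e$. Hence the optimum and every run of (3) lift exactly to the network. ∎

These examples also cover stepsizes chosen by nodes for their outgoing edges. To see this, subdivide each edge, split its cost equally, and orient both halves away from the new node.

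### B. Nearly Quadratic Costs

In this construction the coordinates take turns. While one is pushed away from the optimum with a large stepsize, the others move slowly through curvature patterns that combine to produce the push.

**Proposition 2:** Let $N\ge4^8$ be a power of 4, and let $\eta=6/\sqrt N$. There is a smooth network problem satisfying Assumption 1 with $\kappa=(1+\eta)/(1-\eta)$ that fails at $\rho=10N$.

*Proof:* Let $S$ be the Sylvester–Hadamard matrix, indexed by $0,\dots,N-1$. It is symmetric, has entries $\pm1$, and satisfies $S^2=NI$. Take $\mathcal Z=\ker(S-\sqrt NI)$, whose orthogonal projector is $\Pi=(I+S/\sqrt N)/2$.

Fix a small $\tau>0$. Assign the time slot $[m\tau,(m+1)\tau)$ to coordinate $m\bmod N$. Let $\chi(t)\in[0,1]$ be smooth and $\tau$-periodic, supported inside the first half of each slot, and equal to 1 on $[\tau/8,3\tau/8]$. Define the sawtooth paths
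$$\xi_i(t)=1-2\big((t-i\tau)\bmod N\tau\big).$$
For $t$ in a slot of $j$, set
$$\phi_i''(\xi_i(t))=1+\eta S_{ij}\chi(t).$$
Put $\phi_i''=1$ elsewhere and $\phi_i'(0)=0$. These costs are smooth, and $x^*=0$.

Let $t_k=\sum_{l<k}\alpha_l$, with $\bar\alpha=\tau/20$, and let $q^i=x_k^i-\xi_i(t_k)$. We maintain the following invariant: during a slot of $j$, we have $q^i=0$ for $i\ne j$ and $|q^j|\le2N\tau$. Start with $q^0=-2N\tau$.

Under the invariant, $\|x-\mathbf1\|$ and $\|g-x\|$ tend to zero with $\tau$. Write $H=I+\Delta$, so that (2) becomes
$$z=\Pi(x-g+\Delta x-\Delta z).$$
Let $\mathbf u_j$ be the $j$-th unit vector. The vector $\Delta\mathbf1$ differs from $\eta\chi S\mathbf u_j$ only in coordinate $j$, and by at most $2\eta$. For small $\tau$, therefore,
$$\|x-g+\Delta x-\eta\chi S\mathbf u_j\|\le3\eta .$$
This gives $\|z\|\le(6+3\eta)/(1-\eta)\le7$ and $\|\Delta z\|\le7\eta$. Since $\eta\Pi S\mathbf u_j=3\mathbf u_j+\frac\eta2S\mathbf u_j$, we conclude that
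$$\|v-(3\chi\mathbf u_j-\mathbf1)\|_\infty\le11\eta\le\tfrac12 . \tag{5}$$

The stepsize $d\alpha_k$, with $d\in[1,\rho]$, changes $q^i$ to $q^i+\alpha_k(dv^i+2)$. Choose $d$ to minimize the absolute value of this number. In addition, $q^i$ drops by $2N\tau$ whenever a slot of $i$ begins.

For $i\ne j$, (5) gives $v^i\in[-\frac32,-\frac12]$, so $d=2/|v^i|$ keeps $q^i=0$.

For $i=j$, the choice $d=1$ would increase $q^j$ by an amount in $[\alpha_k/2,\,9\alpha_k/2]$. Under our rule, then, a negative $q^j$ never decreases, a nonnegative $q^j$ stays nonnegative, and $q^j\le5\tau$ throughout the slot. While $\chi=1$ we have $v^j\ge\frac32$, so a negative $q^j$ either becomes nonnegative or gains at least $15N\alpha_k$. These steps have total nominal length at least $\tau/5$, so $q^j\ge0$ by the middle of the slot. In the second half $v^j\le-\frac12$, so $q^j$ either reaches zero or falls by at least $(5N-2)\alpha_k$ per step. It is therefore zero when the slot ends.

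The invariant persists, and the iterates stay near $\mathbf1$. Proposition 1 completes the proof. ∎

### C. Nearly Equal Stepsizes

**Proposition 3:** There is an absolute constant $C_1$ with the following property. For every $\rho\in(1,3]$, some smooth network problem satisfying Assumption 1 with $\kappa\le C_1/(\rho-1)^2$ fails at $\rho$. On the failing runs, $\|x_k\|$ grows exponentially in $\sum_{j<k}\alpha_j$.

A coordinate that oscillates quickly on a stretch of low curvature can turn a small stepsize bias into a large average effect. We prescribe such motions and then find a subspace for which they are Newton trajectories. In this subsection, "periodic" means smooth and $2\pi$-periodic.

*1) Tracks:* A *track* consists of three objects:

- a smooth marginal cost $g:(0,\infty)\to(0,\infty)$ with $g'>0$ and $g(e^{2\pi}x)=e^{2\pi}g(x)$;
- a path $x(t)>0$ with $e^{-t}x(t)$ periodic;
- a positive periodic stepsize factor $d(t)$.

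For a track, put $v=\dot x/d$, $z=x+v$ and $p=g(x)+g'(x)v$. Its curvature ratio is $\max g'/\min g'$.

Suppose that finitely many tracks satisfy
$$\sum_iz_i(t)\,p_i(s)=0\qquad\text{for all } t,s. \tag{6}$$
Then (2) holds with $\mathcal Z=\operatorname{span}\{z(t):t\in\mathbb R\}$. Thus $v(t)$ is the Newton step at $x(t)$, and $\dot x_i=d_iv_i$.

To verify (6), we use the operator $Q=(1+\partial_t)(2+\partial_t)^{-1}$ on periodic functions. It is invertible and commutes with shifts. Since $Qa(t)=a(t)-\int_0^\infty e^{-2u}a(t-u)\,du$, we have $\|Qa\|\le\frac32\|a\|$. If $e^{-t}X$ is periodic, then
$$Q\big(e^{-t}(X+\dot X)\big)=e^{-t}\dot X. \tag{7}$$
Set $\hat z=Q(e^{-t}z)$ and $\hat p=Q(e^{-t}p)$, and call $\hat z(t)\hat p(s)$ the *kernel* of the track. Applying $Q^{-1}$ in each variable shows that (6) holds whenever the kernels sum to zero.

We need two constructions. The *conjugate* of a track has marginal cost $g^{-1}$, path $g(x(t))$ and the same $d$. It exchanges $z$ and $p$ and has the same curvature ratio.

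Given positive periodic functions $a,b$, the *monotone track* is defined by
$$x(t)=\int_{-\infty}^te^ua(u)\,du,\qquad g(x(t))=\int_{-\infty}^te^ub(u)\,du,\qquad d=1 .$$
Its curvature is $b/a$, and by (7) its kernel is $a(t)b(s)$.

**Lemma 1:** If $a_i,b_i$ are periodic and $K(t,s)=\sum_{i=1}^qa_i(t)b_i(s)$ is everywhere positive, then $K$ is a finite sum of kernels of monotone tracks.

*Proof:* Let $2c=\min K$. Choose points $s_j$ and positive periodic functions $\omega_j$ with sum 1 such that $\tilde b_i=\sum_jb_i(s_j)\omega_j$ satisfies $\|a_i\|\,\|b_i-\tilde b_i\|<c/q$. A fine partition of unity, perturbed to be positive, will do. Then
$$K=\sum_j\big(K(t,s_j)-c\big)\omega_j(s)+\sum_i\Big[\frac cq+a_i(t)(b_i-\tilde b_i)(s)\Big].$$
The first sum has the required form. Each bracket is a positive multiple of $1+a(t)b(s)$ for some $a,b$ with $\|a\|,\|b\|<1$, and
$$1+a(t)b(s)=\tfrac12(1+a(t))(1+b(s))+\tfrac12(1-a(t))(1-b(s)). \tag{8}$$
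This is again of the required form. ∎

*2) A Family Whose Kernels Cancel:*

**Lemma 2:** For every $\delta\in(0,\frac14]$ there is a finite family of tracks that satisfies (6), with $|1/d_i-1|\le\delta$ and curvature ratios $O(\delta^{-2})$.

*Proof:* We first fix data that do not depend on $\delta$. Let $y=-1+2\cos t-2\sin t$ and
$$\zeta=2y+\dot y=-2+2\cos t-6\sin t .$$
Then $\zeta(0)=0$ and $Q\zeta=y+\dot y=-1-4\sin t$.

Take a smooth partition of unity $\pi_1,\dots,\pi_J$ on the circle, supported in short closed arcs $\mathcal A_l$. Since $\zeta(0)=0$, for short enough arcs we can cut off a shift of $\zeta$ to obtain a periodic $\zeta_l$ that vanishes near $\mathcal A_l$ and satisfies
$$\|\zeta_l-\zeta(\cdot-s)\|\le\tfrac16\qquad\text{for all } s\in\mathcal A_l .$$
Choose a closed arc $I_l$ disjoint from $\mathcal A_l$, and a periodic $\chi_l$ with values in $[0,1]$ and support in $I_l$, such that $\chi_l\zeta_l=\zeta_l$. Define
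$$K(t,s)=\sum_l\big(\tfrac14+Q\zeta_l(t)\big)\pi_l(s).$$
The norm bound on $Q$ gives $K(t,s)\le-\frac12-4\sin(t-s)$. Therefore
$$K(t,s)+K(s,t)\le-1. \tag{9}$$

Now let $h_0>0$, let $\Omega$ be a large integer, and put $\theta_j=\Omega t+2\pi j/3$ for $j=0,1,2$. Define $3J$ *oscillating tracks* by
$$x=e^t\Big(\frac14+\frac{2\zeta_l\sin\theta_j}{\delta\Omega}\Big),\qquad \frac1d=1+\delta\chi_l\cos\theta_j,\qquad g(x)=h_0x+\Gamma_l(x),$$
where
$$\Gamma_l(e^t/4)=G_l(t):=\int_{-\infty}^te^u\pi_l(u)\,du .$$
We have $\Gamma_l'(e^t/4)=4\pi_l(t)$, so the curvature ratio is at most $1+4/h_0$.

Outside $I_l$, we have $x=e^t/4$ and $d=1$. For $t\in I_l$ and large $\Omega$, the function $\Gamma_l$ is constant on an open interval containing both $x(t)$ and $e^t/4$. In either case $\Gamma_l(x)=G_l$ and $\Gamma_l'(x)v=\dot G_l$. Hence $p=h_0z+G_l+\dot G_l$, and (7) gives
$$\hat p_{lj}=h_0\hat z_{lj}+\pi_l .$$

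Next,
$$e^{-t}\dot x=\frac14+\frac2\delta\zeta_l\cos\theta_j+\frac2{\delta\Omega}(\zeta_l+\dot\zeta_l)\sin\theta_j .$$
The averages over $j$ of $\sin\theta_j$, $\cos\theta_j$ and $\sin\theta_j\cos\theta_j$ vanish, and that of $\cos^2\theta_j$ is $\frac12$. The average of $e^{-t}z=e^{-t}(x+\dot x/d)$ is therefore $\frac12+\zeta_l$, which yields
$$\tfrac13\sum_j\hat z_{lj}=\tfrac14+Q\zeta_l .$$
For large $\Omega$ we also have $\|\hat z_{lj}\|\le C_0/\delta$, with $C_0$ absolute. Take $h_0=\delta^2/(24JC_0^2)$ and $a_{lj}=\sqrt{6Jh_0}\,\hat z_{lj}$, so that $\|a_{lj}\|\le\frac12$.

The kernels of the oscillating tracks and their conjugates sum to
$$3K(t,s)+3K(s,t)+\frac1{3J}\sum_{l,j}a_{lj}(t)a_{lj}(s).$$
The negative of this sum is
$$\big[-3K(t,s)-3K(s,t)-1\big]+\frac1{3J}\sum_{l,j}\big[1-a_{lj}(t)a_{lj}(s)\big].$$
By (9) and Lemma 1, the first bracket is supplied by monotone tracks that do not depend on $\delta$. By (8), each remaining term is supplied by two monotone tracks with curvature ratio at most 9. With these added, the kernels sum to zero. ∎

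*3) Discrete Steps:*

*Proof of Proposition 3:* Choose $\delta$ with $\rho=(1+2\delta)/(1-2\delta)$. Then $(\rho-1)/8\le\delta\le\frac14$. Take the tracks of Lemma 2.

For $t\ge0$, all paths are bounded away from zero. Well below that bound, blend each $g_i'$ smoothly into one of its own values and extend it as a constant to the left. Because $g_i''(x)=O(1/x)$ as $x\to\infty$, the resulting costs satisfy Assumption 1 with the same curvature ratios.

Replace $\mathcal Z$ by a nearby rational subspace of the same dimension. The solution of (2) depends continuously on the subspace, and $e^{-t}x$, $e^{-t}g$ and $H$ are periodic along the path. The target at $x(t)$ therefore changes by an arbitrarily small multiple of $e^t$.

Put $\tau_k=(1+2\delta)\alpha_k$, $t_k=\sum_{j<k}\tau_j$ and $x_0=x(0)$. The admissible stepsizes are $\tau_kd$ with $d\in[\frac1{1+2\delta},\frac1{1-2\delta}]$. For some $\mu>0$, this interval contains $d_i(t)\pm\mu$ for all $i$ and $t$.

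We maintain the invariant that $g_i$ has the same tangent line at $x_k^i$ as at $x_i(t_k)$. By (2), the targets at $x_k$ and $x(t_k)$ then coincide. The error $q_k=x_k^i-x_i(t_k)$ obeys
$$q_{k+1}=(1-\tau_kd)q_k+\tau_k\big(d-d_i(t_k)\big)v_i(t_k)+\tau_kR_k,\qquad |R_k|\le\varepsilon e^{t_k}.$$
The term $R_k$ collects the Taylor remainder and the change of subspace, so $\varepsilon$ can be made as small as we wish by the choice of $\bar\alpha$ and of the subspace.

Choose $d$ to minimize $|q_{k+1}|$. Comparing the two values $d=d_i(t_k)\pm\mu$ and using continuity in $d$, we find that $\bar q_k=e^{-t_k}|q_k|$ satisfies
$$\bar q_{k+1}\le\max\big\{0,\ \bar q_k+\tau_k\big(\varepsilon-\mu e^{-t_k}|v_i(t_k)|\big)\big\}.$$

There is $c>0$ such that $e^{-t}v_i\ge c$ at all times on monotone tracks, and outside $I_l$ on oscillating tracks and their conjugates. Take $\varepsilon\le\mu c/2$. Monotone tracks are then followed exactly. On the other tracks, $\bar q_k$ grows to at most $7\varepsilon$ during a passage through $I_l$, and returns to zero within a further time $14\varepsilon/(\mu c)+O(\bar\alpha)$.

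For $t$ in a fixed neighborhood of $I_l$, the function $g_i$ is affine on an interval around $x_i(t)$ whose radius is a fixed multiple of $e^t$. For small $\varepsilon$ and $\bar\alpha$, the invariant therefore persists.

It follows that $x_k=x(t_k)+O(\varepsilon e^{t_k})$, so $\|x_k\|$ grows like $e^{t_k}$. The Newton step of a monotone coordinate is bounded below along the run, whereas it vanishes at $x^*$. The run thus avoids a fixed neighborhood of $x^*$. Now apply Proposition 1. ∎

### D. Completion of the Proof and a Consequence

*Proof of Theorem 1(b):* A counterexample remains one when $\kappa$ or $\rho$ is increased. If $\rho\le3$, the hypothesis gives $\kappa\ge C^2/(\rho-1)^2$, and Proposition 3 applies once $C^2\ge C_1$. If $\rho>3$ and $\kappa\ge C_1$, apply Proposition 3 with $\rho=3$.

Otherwise $\kappa<C_1$. The least admissible $N$ in Proposition 2 with $6/\sqrt N\le(\kappa-1)/(\kappa+1)$ is then $O((\kappa-1)^{-2})$. The hypothesis gives $\rho\ge C^2/(\kappa-1)^2$, which exceeds $10N$ for large $C$. ∎

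The theorem tells us how precise the consensus on the residual norm must be.

**Corollary 1:** Let each primal and dual coordinate $j$ move toward its Newton target with stepsize $\min\{1,c/n_k^j\}$, where $\|r_k\|\le n_k^j\le\rho\|r_k\|$. Under the hypotheses of Theorem 1(a), the iterates converge from any given start for all sufficiently small $c$, and the convergence is eventually quadratic. Under the hypothesis of Theorem 1(b), there are a problem and a start for which such estimates can prevent convergence for all sufficiently small $c$.

*Proof:* The stepsizes satisfy (3) with $\alpha_k=\min\{1,c/(\rho\|r_k\|)\}$. The residual equals the primal-dual error multiplied by a KKT matrix of secant slopes, and these matrices have uniformly bounded inverses. Hence $\|r\|$ is bounded below when $x$ is outside a neighborhood of $x^*$, and there $\alpha_k=O(c)$. Every choice in (3) then arises from admissible estimates, which proves the second claim.

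For the first claim, choose a cube $U$ centered at $x^*$ on which $\|z-x^*\|_\infty\le\frac12\|x-x^*\|_\infty$. Stepsizes in $[0,1]$ preserve $U$, and for small $c$, (4) holds outside $U$. Thus $x_k$ is bounded. So are $w_k$, $\nu_k$ and $r_k$, and the stepsizes are bounded below. Consequently $x_k$ enters $U$ and converges, and $\nu_k$ converges with $w_k$ to the optimal multiplier. Eventually all stepsizes equal 1. ∎

## V. ARBITRARY STEPSIZES ON A FIXED NETWORK

### A. The Threshold

Let $G$ be a connected simple graph on $n\ge2$ nodes, with oriented incidence matrix $A_G$. Its *transfer current matrix* $Y$ is the orthogonal projector onto the range of $A_G'$. Put
$$\Lambda=\big\||Y|\big\|\ge1 .$$
We consider the network with two opposite edges for each link of $G$. The costs satisfy Assumption 1 with common bounds, which we scale to
$$1-\eta\le1/\phi_e''\le1+\eta,\qquad \eta=\frac{\kappa-1}{\kappa+1}. \tag{10}$$

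**Theorem 2:** (a) If $\eta\Lambda\le1/6$, then for every such problem and every start, the iterates converge to $x^*$ for all stepsizes $\alpha_k^e\in[0,1]$ with $\sum_k\alpha_k^e=\infty$ on each edge.

(b) If $\eta\Lambda>1$, some such problem with smooth costs fails at a finite $\rho$.

This criterion resembles that of Chazan and Miranker [9] for linear iterations with delays, and (a) uses their weighted maximum norm. Our iteration has no delays, and for quadratic costs it always converges, so (b) needs a different argument.

*Proof:* Reversing an edge and reflecting its cost changes nothing, so we orient the two edges $l^+,l^-$ of each link $l$ alike. The projector onto $\mathcal Z^\perp$ is then $\hat Y=\frac12\left(\begin{smallmatrix}Y&Y\\Y&Y\end{smallmatrix}\right)$.

(a) Use the centered form. The Perron vectors of the irreducible blocks of $|\hat Y|$ give $u>0$ with $|\hat Y|u\le\Lambda u$. Let $\|x\|_u=\max_e|x^e|/u^e$. With $s,h$ as in Section III, we have componentwise
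$$z=p/h+(1/s-1/h)\,g .$$
Since $p=-\hat Y(z-p)$, it follows that $\|p\|_u\le\eta\Lambda(\|p\|_u+2\|g\|_u)$, so $\|p\|_u\le\frac25\|g\|_u$. As $\eta\le\frac16$,
$$\|z\|_u\le\big(\tfrac76\cdot\tfrac25+\tfrac13\big)\|g\|_u\le\tfrac{24}{25}\|x\|_u .$$
Each $x_{k+1}^e$ is a convex combination of $x_k^e$ and $z_k^e$, so $\|x_k\|_u$ is nonincreasing, with some limit $R$. Because $\sum_k\alpha_k^e=\infty$, we have $\limsup_k|x_k^e|/u^e\le\frac{24}{25}R$ for every $e$. Hence $R=0$.

(b) Take $b=0$ and a nonzero $u\ge0$ with $|Y|u=\Lambda u$. Call the edges $l^\pm$ *active* if $u^l>0$, and let $E$ be the number of active edges. Give the other edges the cost $x^2/2$. Their flows do not affect $z$ or $p$, so we let $x$ list the active flows only.

*Step 1: every active edge can be sent either way.* Put $h_\mp=1/(1\pm\eta)$. A *pattern* assigns curvature $h_-$ or $h_+$ to each active edge. Let $\bar v(x,H)$ be the step given by (2) with $g$ replaced by $x$.

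Take $\bar x^{l\pm}=\pm u^l$ and the pattern $1/h_{l^\pm}=1\pm\eta\sigma_l$, with signs $\sigma_l$. Then
$$\bar v^{l\pm}=(1\pm\eta\sigma_l)(p^l\mp u^l),\qquad z^{l+}+z^{l-}=2(p^l-\eta\sigma_lu^l).$$
The second identity also holds on inactive links. Flow conservation gives $p^l=\eta\sum_{l'}Y_{ll'}\sigma_{l'}u^{l'}$. Matching the signs to row $l$ of $Y$, or to its negative, gives $p^l=\pm\eta\Lambda u^l$. Since $\eta\Lambda>1$, each active edge has a pattern that makes its step positive and a pattern that makes it negative.

The linear map $x\mapsto\bar v(x,H)$ is invertible, because $\bar v=0$ forces $p=z$, hence $z=0$ and $x=0$. We can therefore perturb $\bar x$ so that these signs persist and $\bar v^e(\bar x,H)\ne0$ for all active $e$ and all patterns.

If $\bar v^e$ vanishes for one value of $h_e$, the same solution of (2) works for every value of $h_e$. Hence $\bar v^e$ stays nonzero, with a fixed sign, as $h_e$ alone ranges over $[h_-,h_+]$.

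*Step 2: the costs.* Let $\omega$ be smooth and 1-periodic, with mean 1 and values in $[h_-,h_+]$. Let it take each extreme value on an interval of length $2\lambda>0$. On active edges set $\phi''(x)=\omega(x/\tau)$ and $\phi'(0)=0$. Then $x^*=0$ and $\phi'(x)=x+O(\tau)$. Call the rescaled intervals *plateaus*.

By Step 1, for small $\tau$ there are $c,c'>0$ with the following property. Suppose that $\|x-\bar x\|_\infty\le2E\tau$ and that all active edges other than $e$ lie on plateaus. Then $|v^e|\ge c$, the sign of $v^e$ is that of $\bar v^e(\bar x,H)$, and all active steps have magnitude at most $c'$.

*Step 3: the stepsizes.* To *drive* an edge is to give it the stepsize $\rho\alpha_k$, and all other edges $\alpha_k$, until it passes a specified point in its direction of motion. Start each active edge at a plateau center within $\tau$ of $\bar x^e$. Hold rounds for the active edges in cyclic order.

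In the round for $e$, choose a pattern that sends $e$ toward $\bar x^e$. Drive each other active edge, in turn, to the next center of a plateau of the required type. This center is at most $\tau$ away. Then drive $e$ to the first plateau center beyond both its current position and $\bar x^e$.

As long as the conditions of Step 2 hold, the total distance driven in a round is at most $4E\tau$. Every active edge is driven in every round, so between two of its drives it drifts by at most $8E\tau c'/(c\rho)$. Each drive overshoots by at most $\rho\bar\alpha c'$. Choose $\rho$, and then $\bar\alpha$, so that both quantities are below $\lambda\tau/4$.

Undriven edges then remain on their plateaus. An edge ends its own round within $3\tau/2$ of $\bar x^e$ and moves by at most $3\tau/2$ in each other round. By induction, the conditions of Step 2 hold forever, and the iterates stay near $\bar x\ne0$. ∎

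### B. Dependence on the Graph

Schild, Rao and Srivastava [10] proved that $\Lambda=O(\log^2n)$, and Gurel-Gurevich, Nachmias and Sachdeva [11] improved this to $2\ln n$ by an entropy argument. We reproduce that argument for completeness, together with an elementary lower bound. Neither is claimed as new.

**Lemma 3:** Suppose that $G$ has $m$ links, of which $m_0$ lie on cycles shorter than $\ell$. Then
$$(\ell-1)\,\frac{m-n+1-m_0}{m}\le\Lambda\le2\ln n .$$

*Proof:* Column $l$ of $I-Y$ is a circulation with value $1-Y_{ll}$ on $l$. If $l$ lies on no cycle shorter than $\ell$, decomposing this circulation into cycles gives $\sum_{l'\ne l}|Y_{ll'}|\ge(\ell-1)(1-Y_{ll})$. The lower bound follows from $\operatorname{tr}(I-Y)=m-n+1$ and $\Lambda\ge\mathbf1'|Y|\mathbf1/m$.

For the upper bound, let $u>0$ be a unit vector on the links. Put $\mu_i=\frac12\sum_{l\ni i}(u^l)^2$, $D=\operatorname{diag}\mu$ and $\mathcal L=A_GA_G'$. The $i$-th column $k_i(t)$ of $\exp(-tD^{-1}\mathcal L)D^{-1}$ is a probability density with respect to $\mu$. The spectral theorem gives
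$$Y=2\sum_i\mu_i\int_0^\infty(A_G'k_i)(A_G'k_i)'\,dt .$$
The inequality $(a-b)^2\le\frac{a+b}2(a-b)\ln\frac ab$ and the Cauchy–Schwarz inequality yield
$$\big(u'|A_G'k_i|\big)^2\le(\ln k_i)'\mathcal Lk_i=-\frac d{dt}\sum_j\mu_jk_i^j\ln k_i^j .$$
The right side integrates to $\ln(1/\mu_i)$. Hence $u'|Y|u\le2\sum_i\mu_i\ln(1/\mu_i)\le2\ln n$. ∎

**Corollary 2:** For costs satisfying (10), the conclusion of Theorem 2(a) holds on every $n$-node graph when $\eta\le1/(12\ln n)$. There is an absolute constant $C_2$ such that the conclusion of Theorem 2(b) holds for $C_2/\ln n\le\eta<1$ on:

- the 6-regular Ramanujan graphs of [12];
- with high probability, the giant component of the Erdős–Rényi graph $G(n,5/n)$, the graph model used in the experiments of [1].

*Proof:* Combine Theorem 2 with Lemma 3. The graphs of [12] have $m=3n$ and girth $\Omega(\log n)$. With high probability, the giant component of $G(n,5/n)$ has $O(n)$ links and $\Omega(n)$ more links than nodes [13]. The expected number of links on cycles of length at most $\frac12\log_5n$ is $O(\sqrt n)$. In both cases $\Lambda=\Omega(\log n)$. ∎

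## VI. CONCLUSIONS

The convergence guarantee of [1] cannot be extended from a shared inexact estimate to arbitrary private ones. For sufficiently damped exact Newton steps, the worst-case tolerance for disagreement is set by $(\sqrt\kappa-1)(\sqrt\rho-1)$, up to an absolute constant. Dispensing with agreement altogether can require costs whose curvature ratio is $1+O(1/\log n)$, even on fast-mixing graphs.

We have not optimized the constant $C$ or the size of the networks in Theorem 1(b). The lower bounds of Theorems 1 and 2 concern adversarial, time-varying disagreement and small nominal steps. The thresholds for random disagreement, for fixed stepsize ratios, and for rules that take occasional long steps remain open.

## REFERENCES

[1] A. Jadbabaie, A. Ozdaglar and M. Zargham, "A distributed Newton method for network optimization," *Proc. IEEE CDC*, 2009.

[2] M. Zargham, A. Ribeiro and A. Jadbabaie, "A distributed line search for network optimization," arXiv:1203.2808.

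[3] E. Wei, A. Ozdaglar and A. Jadbabaie, "A distributed Newton method for network utility maximization," arXiv:1005.2633.

[4] A. Nedić, A. Olshevsky, W. Shi and C. A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," arXiv:1609.05877.

[5] X. Niu and E. Wei, "DISH: A distributed hybrid optimization method leveraging system heterogeneity," arXiv:2212.02638.

[6] W. G. Strang, "Eigenvalues of Jordan products," *Amer. Math. Monthly*, vol. 69, 1962.

[7] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[8] C. de Boor, K. Höllig and S. Riemenschneider, *Box Splines*, Springer, 1993.

[9] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[10] A. Schild, S. Rao and N. Srivastava, "Localization of electrical flows," *Proc. SODA*, 2018.

[11] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

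[12] A. Lubotzky, R. Phillips and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[13] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs*, Wiley, 2000.
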